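# The Price of Convexity in Early Stopping: Sharp Limits for Unimodal Criteria in Gradient-Flow Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2026) stop gradient flow by restricted maximum likelihood (REML). Their criterion is convex in the training time, and it is asymptotically optimal when the irreducible noise is counted in the risk. We determine how far this combination can be improved when the noise is subtracted. Consider all criteria that are quadratic in the responses, including Gaussian likelihoods, cross-validation and discrepancy rules. For eigenvalues decaying as $k^{-1/\gamma}$, the best ratio to the oracle excess risk that a unimodal criterion can guarantee in probability is exactly

$$
\beta_\gamma=\max_{0\le x\le x_\gamma}\big\{e^{-x}+(1-e^{-x_\gamma})(x/x_\gamma)^\gamma\big\}\in(1,2),\qquad \frac{x_\gamma}{e^{x_\gamma}-1}=\gamma .
$$

For geometric decay it is exactly $2$. An explicit convex criterion attains these constants. For every training operator, it satisfies a dimension-free oracle inequality with leading constant arbitrarily close to $2$. Among criteria that are affine in the squared spectral residuals, efficiency requires an unbounded number of local minima. With $m$ local minima, the best constant over all operators lies between $1+c/m$ and $1+O(\log m/m)$.

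## 1 Introduction

Early stopping is a standard way to regularize gradient-based training. Linear models, kernel methods and networks in the neural tangent kernel (NTK) regime (Jacot et al., 2018) are trained through a fixed positive semidefinite operator. For these models, choosing the stopping time means choosing one member of an ordered family of linear smoothers.

A classical literature shows that this choice can be made efficiently: Mallows' $C_p$ and related criteria match the oracle excess risk up to a factor tending to one (Li, 1986; Kneip, 1994). Tuning criteria can, however, have several local minima. This has been documented for cross-validation (Hall and Marron, 1991; Stephenson et al., 2021) and for smoothing-parameter selection by REML (Reiss and Ogden, 2009). A unimodal criterion is easier to use, since it can be minimized by bisection or followed until it first turns upward.

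Yao et al. (2026) found a likelihood with this property. They represent gradient flow as prediction in a random-effects model, and show that the resulting REML criterion is convex in the training time. They also prove that the ratio of its prediction risk to the oracle risk tends to one. Both risks include the noise variance, so this does not compare the parts of the risk that training controls. We ask whether their criterion, or any replacement for it, can remain unimodal and be efficient for the excess risk.

For criteria that are quadratic in the responses the answer is no, and we identify the exact loss. Even a signal on one eigendirection can produce a risk curve with two valleys. We call the largest relative height of the hump between them the *barrier* of the operator. Theorem 1 shows that, for power-law and geometric spectra, no unimodal criterion beats the barrier. Theorem 2 constructs, for every operator, a convex criterion that attains it. Theorem 3 bounds the number of local minima needed to approach efficiency.

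The closest upper bounds concern discrepancy rules. Blanchard et al. (2018a,b) track the time at which bias and variance balance. That time is within a factor two of the oracle, and their remainder grows with the sample size. Smoothing the residuals reduces the remainder (Blanchard and Mathé, 2012; Stankewitz, 2020; Celisse and Wahl, 2021; Nguyen and Mücke, 2026). This yields optimal rates under spectral assumptions, but not optimal constants. Our construction borrows from these papers the idea of downweighting small eigenvalues.

Earlier lower bounds restrict the information available to a sequential rule (Blanchard et al., 2018a), or the shape of a penalty under heteroscedastic noise (Arlot, 2008). Ours allows the criterion to use all the data and the true noise level. To our knowledge, no statistical cost of unimodality has previously been established for tuning criteria.

Section 2 introduces the model and the criteria. Section 3 states the results, and Section 4 evaluates the constant for standard kernels. Section 5 discusses limitations. Proofs are in the Supplementary Materials.

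## 2 Stopping Criteria for Fixed-Operator Gradient Flow

### 2.1 Model and Notation

We observe $y=f_\star(X)+\varepsilon\in\mathbb R^n$ on a fixed design. The errors are i.i.d., with mean zero, variance one and fourth moment at most $\kappa$. Remark 3 treats unknown variance. The training operator is $H=\sum_k\lambda_kv_kv_k^\top$, with orthonormal $v_k$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$. For an initialization $f_0$, write

$$
r=y-f_0(X)=\theta+\varepsilon,\qquad c_k=v_k^\top r,\qquad \theta_k=v_k^\top\theta .
$$

At time $t$, gradient flow fits $f_0(X)+(\mathrm{Id}-e^{-tH})r$. Its excess risk, summed over the sample, is

$$
R_\theta(t)=V(t)+\sum_k\theta_k^2e^{-2t\lambda_k},\qquad V(t)=\sum_k(1-e^{-t\lambda_k})^2 .
$$

The in-sample risk of Yao et al. is $1+R_\theta(t)/n$. Like them, we assess a stopping time $\hat t$ by evaluating the risk function at $\hat t$. Put $R^*_\theta=\min_{t\in[0,\infty]}R_\theta(t)$. A time $t$ is *$\rho$-optimal* for $\theta$ if $R_\theta(t)\le\rho R_\theta^*$. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

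### 2.2 Quadratic and Unimodal Criteria

A criterion is a real function $C(t;r)$ that is continuous in $t\in[0,\infty)$. It may depend on $X$ and $H$. Its dependence on the data must be restricted, since any rule $\hat t$ minimizes the convex function $(t-\hat t)^2$.

**Definition 1.** A criterion is *quadratic* if $C(t;\cdot)$ is a polynomial of degree at most two for every $t$. It is *spectral* if $C(t;r)=a_0(t)+\sum_ka_k(t)c_k^2$.

**Definition 2.** A function on $[0,\infty)$ is *unimodal* if it strictly decreases up to some $\hat t\in[0,\infty]$ and is nondecreasing afterwards. We call $\hat t$ its stopping time. A function is *$m$-modal* if $[0,\infty)$ splits into at most $m$ intervals, on each of which it is first nonincreasing and then nondecreasing.

Every continuous convex function is unimodal.

**Example 1 (Gaussian likelihoods).** Take any working covariance $\sigma^2\Sigma_t$, continuous in $t$, and profile out $\sigma^2$. The negative log-likelihood is an increasing transformation of the quadratic criterion $\det(\Sigma_t)^{1/n}r^\top\Sigma_t^{-1}r$. Yao et al. use $\Sigma_t=e^{tH}$. This gives $\sum_kc_k^2e^{t(\bar\lambda-\lambda_k)}$, with $\bar\lambda$ the mean eigenvalue, which is spectral and convex.

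**Example 2 (Risk estimates).** $C_p$ and generalized cross-validation are spectral. Hold-out, multifold and leave-one-out validation are quadratic, because all predictions are linear in $r$.

**Example 3 (Discrepancy rules).** Consider stopping when $\|w(H)e^{-tH}r\|^2$ falls to a threshold $z$. This minimizes the convex spectral criterion $\int_0^t\{z-\|w(H)e^{-sH}r\|^2\}\,ds$.

## 3 The Price of Unimodality

### 3.1 The Barrier of the Risk Curve

**Definition 3.** Let $R_{k,E}(t)=V(t)+Ee^{-2t\lambda_k}$, the risk of a signal with energy $E$ on direction $k$. The *barrier* of $H\ne0$ on an interval $I=[t^-,t^+]\subset(0,\infty)$ is

$$
\beta(H,I)=\sup_{k,\;E\ge0}\ \ \sup_{t'\le t\le t''\text{ in }I}\ \frac{R_{k,E}(t)}{\max\{R_{k,E}(t'),R_{k,E}(t'')\}} .
$$

The lower bounds concern sequences of operators satisfying the following condition, which Section 4 verifies in examples.

**Condition 1 (Spectral decay of index $\gamma$).** One of the following holds.

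(a) *Power law, $0<\gamma<1$.* There are intervals $I_n=[t_n^-,t_n^+]$ and numbers $\ell_n>0$ such that $t_n^-\ll t_n^+$, $V(t_n^-)\to\infty$ and, uniformly over $t\in I_n$,

$$
V(t)/(\ell_nt^\gamma)\to1,\qquad \min_k|t\lambda_k-1|\to0 .
$$

(b) *Geometric decay, $\gamma=0$.* The eigenvalues are $\lambda_k=e^{-k}$. In this case set $I_n=[t_n^-,t_n^+]=[n,e^{n/2}]$.

Put $\beta_0=2$. For $0<\gamma<1$, let $x_\gamma>0$ solve $x/(e^x-1)=\gamma$, and put

$$
\phi(x)=e^{-x}+(1-e^{-x_\gamma})(x/x_\gamma)^\gamma,\qquad \beta_\gamma=\max_{0\le x\le x_\gamma}\phi(x). \tag{1}
$$

**Proposition 1.** We always have $1\le\beta(H,I)\le2$. Under Condition 1, $\limsup_n\beta(H,I_n)\le\beta_\gamma$. For $0<\gamma<1$ we have $1<\beta_\gamma<2$, and $\beta_\gamma$ tends to $2$ as $\gamma\to0$ and to $1$ as $\gamma\to1$.

### 3.2 A Lower Bound for All Unimodal Quadratic Criteria

The lower bounds hold at every risk level $N=N_n$ such that

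$$
V(t_n^-)\ll N\ll V(t_n^+). \tag{2}
$$

**Theorem 1 (Lower bound).** Assume Condition 1 and (2), and let $1\le\rho<\beta_\gamma$. There is $p=p(\gamma,\rho)>0$ such that the following holds for all large $n$. For every quadratic criterion there is a signal $\theta$, supported on at most two eigendirections and satisfying $R_\theta^*\asymp\|\theta\|^2\asymp N$, for which

$$
\mathbb P_\theta\big\{C(\cdot\,;r)\text{ is unimodal and }R_\theta(\hat t)\le\rho R_\theta^*\big\}\le1-p .
$$

The existence of a hump does not by itself prove the theorem. A convex criterion can be flat across the hump, so that its minimizer jumps over it. The proof shows that a quadratic criterion which jumps over an interval for one family of signals must also skip that interval for other signals. A hump can be placed at any time, so the criterion is left with nowhere to stop.

**Remark 1.** These signals have $\|\theta\|^2=o(n)$, and hence satisfy Conditions 1 and 2 of Yao et al. Their Theorem 2 therefore cannot be strengthened to the excess risk. No change of Gaussian working model repairs this while keeping the likelihood unimodal.

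### 3.3 A Convex Criterion That Attains the Barrier

Fix $I=[t^-,t^+]$ and a small $\delta>0$. Choose checkpoints $t^-=t_0<\dots<t_J=t^+$ whose variances $V_j=V(t_j)$ satisfy $V_j=(1+\delta)^jV_0$ for $j<J$, and $V_J\le(1+\delta)V_{J-1}$. Put $\pi_{jk}=e^{-2t_j\lambda_k}$ and $\bar\beta=(1+\delta)\beta(H,I)$. Define $u_{Jk}=0$ and, for $j<J$,

$$
u_{jk}=\max_{j\le i<l\le J}\frac{(\pi_{ik}-\bar\beta\pi_{lk})_+}{\bar\beta V_l-V_i}.
$$

Thus $1/u_{jk}$ is the least energy on direction $k$ at which training beyond some checkpoint $t_i\ge t_j$ can still divide the risk by $\bar\beta$. Set

$$
\hat S_j=\sum_ku_{jk}(c_k^2-1)+\sum_{i=j}^{J-1}V_i^{-1/6}.
$$

Let $C_\delta$ be the continuous piecewise linear function that vanishes at $0$ and has slope

$$
-1-\hat S_0\ \text{ on }[0,t_0],\qquad 1-\hat S_j\ \text{ on }[t_j,t_{j+1}],\qquad 1\ \text{ on }[t_J,\infty). \tag{3}
$$

This is a spectral criterion.

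**Theorem 2 (Upper bound for every operator).** For each $\epsilon\in(0,1)$ there are $\delta=\delta(\epsilon)$ and $K=K(\epsilon,\kappa)$ with the following property. Let $n$, $H$ and $\theta$ be arbitrary, and let $V(t^-)\ge K$. With probability at least $1-KV(t^-)^{-1/6}$, the criterion $C_\delta$ is convex and

$$
R_\theta(\hat t)\le(1+\epsilon)\,\beta(H,I)\min_{t\in I}R_\theta(t).
$$

In particular, on this event,

$$
R_\theta(\hat t)\le2(1+\epsilon)\Big\{\min_{t\le t^+}R_\theta(t)+V(t^-)\Big\}.
$$

For a given confidence level, $V(t^-)$ can be a constant that depends on neither $n$ nor $H$. Combining the two theorems gives the exact threshold.

**Corollary 1 (The optimal constant).** Assume Condition 1. Let $V(t_n^-)\ll D_n^-\ll D_n^+\le V(t_n^+)$, and put $\Theta_n=\{\theta:D_n^-\le R_\theta^*\le D_n^+\}$. Quadratic criteria satisfying

$$
\inf_{\theta\in\Theta_n}\mathbb P_\theta\big\{C(\cdot\,;r)\text{ is unimodal and }R_\theta(\hat t)\le\rho R^*_\theta\big\}\to1
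$$

exist if $\rho>\beta_\gamma$, and do not exist if $\rho<\beta_\gamma$.

**Remark 2 (Convexity for all data).** Replace each increment $\hat S_j-\hat S_{j+1}$ by its positive part, as one does with variance-component estimates. The resulting criterion is convex for every $r$, and it equals $C_\delta$ on the event in Theorem 2. Theorem 1 extends at once, with $p/2$ in place of $p$, to criteria that equal a quadratic one with probability tending to one uniformly.

**Remark 3 (Unknown variance).** Let $\tilde\sigma^2$ be $1-(\log n)^{-2}$ times the average of $c_k^2$ over $k>n/2$. Multiply the data-free term of $C_\delta$ by $\tilde\sigma^2$. Like REML, the new criterion is a homogeneous quadratic form and needs no noise level. Theorem 2 holds for it as $n\to\infty$, with an additional failure probability $o(1)$, uniformly over signals with $R^*_\theta\le n/(\log n)^3$.

### 3.4 How Many Local Minima Efficiency Requires

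Say that a criterion is *$(m,\rho)$-successful* if it is $m$-modal, it attains its minimum, and all its minimizers are $\rho$-optimal.

**Theorem 3 (Local minima versus efficiency).**

(a) Assume Condition 1 and (2). For every $m\ge1$ there are $\epsilon_m,p_m>0$, depending only on $(m,\gamma)$, such that the following holds for all large $n$. For every spectral criterion there is a signal with $R_\theta^*\asymp\|\theta\|^2\asymp N$ under which the criterion is $(m,1+\epsilon_m)$-successful with probability at most $1-p_m$. For geometric decay one may take $\epsilon_m=c/m$, where $c>0$ is an absolute constant.

(b) For each $\epsilon\in(0,1/2)$ there are $m=O\{\epsilon^{-1}\log(1/\epsilon)\}$ and $K=K(\epsilon,\kappa)$ such that the following holds. For any $H$ and $I$ with $V(t^-)\ge K$, there is a spectral criterion with this guarantee for every $\theta$: with probability at least $1-KV(t^-)^{-1/6}$, it is $m$-modal and all its minimizers have risk at most $(1+\epsilon)\min_IR_\theta$.

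The number of local minima needed for ratio $1+\epsilon$ is therefore bounded in $n$, but it diverges as $\epsilon\to0$. For the worst operator it is of order $1/\epsilon$, up to a logarithmic factor.

## 4 Application to Standard Kernels

If $\lambda_k=k^{-1/\gamma}$, comparing $V$ with an integral gives Condition 1(a) whenever $1\ll t_n^-\ll t_n^+\ll n^{1/\gamma}$.

Now let $H$ be the Gram matrix of a bounded Mercer kernel on an i.i.d. design, with population eigenvalues $\mu_k\sim ck^{-1/\gamma}$. Setting $\lambda_k=0$ for $k>n$, we have $\sum_k(\lambda_k/n-\mu_k)^2=O_p(1/n)$ (Rosasco et al., 2010). The map $\mu\mapsto1-e^{-s\mu}$ is $s$-Lipschitz, so

$$
\Big|V(s/n)^{1/2}-\Big\{\sum_k(1-e^{-s\mu_k})^2\Big\}^{1/2}\Big|+\max_k|s\lambda_k/n-s\mu_k|\le s\,O_p(n^{-1/2}).
$$

Hence Condition 1(a) holds with $I_n=[n^{-1}\log n,\,n^{-2/3}]$, on design events of probability tending to one.

Consider the NTK of a ReLU network with at least three layers, and uniform inputs on the unit sphere of $\mathbb R^d$. Its eigenvalue on spherical harmonics of degree $l$ is asymptotic to $l^{-d}$ times a constant depending on the parity of $l$ (Bietti and Bach, 2021). Counting multiplicities gives $\gamma=1-1/d$. The table evaluates (1) numerically.

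| Spectrum | $\gamma$ | $x_\gamma$ | $\beta_\gamma$ |
|---|---|---|---|
| Geometric | $0$ | – | $2$ |
| $k^{-10}$ | $1/10$ | $3.615$ | $1.588$ |
| Cubic spline, $k^{-4}$ | $1/4$ | $2.337$ | $1.317$ |
| ReLU NTK, $d=2$ | $1/2$ | $1.256$ | $1.108$ |
| ReLU NTK, $d=3$ | $2/3$ | $0.763$ | $1.043$ |
| ReLU NTK, $d=10$ | $9/10$ | $0.207$ | $1.003$ |

Convexity is costly for smooth kernels. For the ReLU NTK in moderate dimension, a suitably designed convex criterion comes within a fraction of a percent of the oracle.

## 5 Discussion

The convexity found by Yao et al. is compatible with a constant-factor guarantee for the excess risk, and Corollary 1 gives the best factor. We do not claim that REML itself attains it. The obstruction concerns the choice of a single time. Averaging checkpoints by a convex program over their weights can achieve ratio one (Bellec and Yang, 2019).

Several questions remain open. Our results concern in-sample risk, and the least favorable signals depend on $n$. The constant $\beta_\gamma$ is sharp for guarantees in probability, which is the sense used by Yao et al. The probability $p$ in Theorem 1 is small. For a criterion that is always unimodal, it yields only the lower bound $1+p(\rho-1)$ on the expected ratio.

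The attaining criterion is both quadratic and convex with probability tending to one. Requiring both properties for every data vector might raise the constant. Finally, the two bounds in Theorem 3 differ by a logarithm for geometric decay, and we have not determined the order of $\epsilon_m$ for power laws.

---

# Supplementary Materials

## S1 Proof of Proposition 1

For $0<\gamma<1$, let $F_E(x)=x^\gamma+Ee^{-x}$ on $[0,\infty)$.

**Lemma S1.** For every $E\ge0$:

(i) $F_E(x)\ge\phi(x)\min F_E$ for $0<x<x_\gamma$;

(ii) $F_E(x)\le\beta_\gamma\max\{F_E(x'),F_E(x'')\}$ for $x'\le x\le x''$.

*Proof.* The case $E=0$ is immediate. Logarithmic differentiation shows that $x^\gamma/(1-e^{-x})$ is minimized at $x_\gamma$. Call its minimum $E_0$. Then $\phi=F_{E_0}/E_0\ge1$, with equality at $0$ and $x_\gamma$. For $0<x<z$, the ratio $F_E(x)/F_E(0)$ decreases in $E$, and $F_E(x)/F_E(z)$ increases in $E$.

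Hence $F_E(x)/F_E(0)\ge\phi(x)$ if $E\le E_0$, and $F_E(x)/F_E(x_\gamma)\ge\phi(x)$ if $E\ge E_0$ and $x<x_\gamma$. This proves (i).

For (ii), note that $F_E'$ has the sign of $\gamma x^{\gamma-1}e^x-E$, which decreases up to $1-\gamma$ and increases afterwards. So either $F_E$ is increasing, or it has one interior local maximum $z_1<1-\gamma$ and one interior local minimum $z_2>1-\gamma$. Applied to $E_0$, this gives $x_\gamma>1-\gamma$.

Suppose that $F_E(x)$ exceeds both $F_E(x')$ and $F_E(x'')$. Then $x'<z_1<x''$, and

$$
\frac{F_E(x)}{\max\{F_E(x'),F_E(x'')\}}\le\frac{F_E(z_1)}{\max\{F_E(0),F_E(z_2)\}} .
$$

If $E\ge E_0$, the right side is at most $F_{E_0}(z_1)/F_{E_0}(0)$. If $E\le E_0$, it is at most $F_{E_0}(z_1)/F_{E_0}(z_2)$. Both are at most $\phi(z_1)\le\beta_\gamma$. ∎

*Proof of Proposition 1.* For $t'\le t\le t''$ we have $R_{k,E}(t)\le V(t'')+Ee^{-2t'\lambda_k}$. This gives $\beta(H,I)\le2$, and taking $t'=t=t''$ gives $\beta(H,I)\ge1$.

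Under Condition 1(a), $R_{k,E}(t)$ is within a uniform factor $1+o(1)$ of $\ell_nt^\gamma+Ee^{-2t\lambda_k}$ on $I_n$. This function is increasing if $\lambda_k=0$, and is otherwise a multiple of some $F_{E'}(2\lambda_kt)$. Lemma S1(ii) gives the bound on the limit superior.

Since $\phi>1$ just to the right of $0$, we have $1<\beta_\gamma\le2-e^{-x_\gamma}$. As $\gamma\to1$, $x_\gamma\to0$. As $\gamma\to0$, $E_0\le\gamma^{-\gamma}/(1-e^{-1/\gamma})\to1$, so $\beta_\gamma\ge e^{-\gamma}+\gamma^\gamma/E_0\ge2-o(1)$. ∎

## S2 Proof of Theorem 1

The first lemma is deterministic. It is a finite version of the elementary fact that two quadratics with the same two roots are proportional. Say that a criterion *succeeds* at $(\theta,\varepsilon)$ if $C(\cdot\,;\theta+\varepsilon)$ is unimodal and its stopping time is $\rho$-optimal for $\theta$.

**Lemma S2.** Let $M\ge1$, $0<a_0<A$ and $\eta,b_0>0$. There is a finite set $\mathcal G\subset\mathbb R\times(0,\infty)$, depending only on these numbers, with the following property. Suppose that vectors $g_0,\dots,g_M$ and times $t_0<\dots<t_{M+2}$ satisfy these two hypotheses.

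(H1) For $b\in[b_0,2b_0]$, all $\rho$-optimal times for $bg_0$ lie in $[t_1,t_{M+1}]$.

(H2) For $1\le i\le M$, $|a|\le A$ and $0<b\le3\eta$, no $\rho$-optimal time for $ag_i+bg_0$ lies in $[t_{i-1},t_{i+2}]$. All such times lie below this interval if $|a|\le a_0$, and above it if $|a|=A$.

Then, for every $\varepsilon\in\mathbb R^n$, every quadratic criterion fails at $(ag_i+bg_0,\varepsilon)$ for some $1\le i\le M$ and $(a,b)\in\mathcal G$.

*Proof.* Let $\mathcal B$ consist of $2M+1$ equally spaced points of $[b_0,2b_0]$. Let $\mathcal A=h\mathbb Z\cap[-A,A]$, where $A/h$ is an integer and $h\le a_0/2$ is chosen below. Put

$$
\mathcal G=(\{0\}\times\mathcal B)\cup(\mathcal A\times\{\eta,2\eta,3\eta\}).
$$

Suppose that the criterion succeeds at all the listed signals. By (H1) and the pigeonhole principle, there are an index $1\le i\le M$ and three points $b\in\mathcal B$ for which the stopping time at $bg_0+\varepsilon$ lies in $[t_i,t_{i+1}]$. With $r=ag_i+bg_0+\varepsilon$, define

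$$
P(a,b)=C(t_i;r)-C(t_{i-1};r),\qquad Q(a,b)=C(t_{i+2};r)-C(t_{i+1};r).
$$

These are polynomials of total degree at most two. At the three chosen points, unimodality gives

$$
P(0,b)<0\le Q(0,b). \tag{S1}
$$

Now let $b\in\{\eta,2\eta,3\eta\}$ and $a\in\mathcal A$. By (H2), either $P,Q\ge0$ or $P,Q<0$ at $(a,b)$. The first case holds for $|a|\le a_0$ and the second for $|a|=A$. The coefficient of $a^2$ is therefore negative in both polynomials. It does not depend on $b$, so we may rescale $P$ and $Q$ by positive constants to make it $-1$.

For each of these three values of $b$, we can then write

$$
P(a,b)=(p_+-a)(p_-+a),\qquad Q(a,b)=(q_+-a)(q_-+a),\qquad p_\pm,q_\pm\in[0,A).
$$

The intervals $[-p_-,p_+]$ and $[-q_-,q_+]$ contain the same points of $\mathcal A$. Hence $|p_\pm-q_\pm|\le h$, and also $q_\pm\ge a_0/2$. It follows that

$$
|P(0,b)-Q(0,b)|\le2Ah\quad(b=\eta,2\eta,3\eta),\qquad Q(0,\eta)\ge a_0^2/4 .
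$$

Lagrange interpolation in $b$ gives $|P(0,b)-Q(0,b)|\le K_1h$ on $[b_0,2b_0]$. By (S1), $0\le Q(0,b)\le K_1h$ at three points of $\mathcal B$. Interpolating from those points gives $Q(0,\eta)\le K_2h$. The constants $K_1,K_2$ depend only on $(M,A,\eta,b_0)$, so choosing $h<a_0^2/(4K_2)$ gives a contradiction. ∎

**Risk approximations.** Consider signals with $\theta_{k_l}^2=N\nu_l$ on a fixed number of directions and zero elsewhere, with bounded $\nu_l\ge0$. All errors below are uniform in $\nu$.

For $\gamma>0$, define $\tau$ by $V(\tau)=N$. Then $t_n^-\ll\tau\ll t_n^+$. Given fixed distinct *positions* $\mu_l>0$, choose $k_l$ with $2\tau\lambda_{k_l}\to\mu_l$. Condition 1 and the monotonicity of $V$ give, uniformly for bounded $s\ge0$,

$$
\frac{R_\theta(s\tau)}N= s^\gamma+\sum_l\nu_le^{-\mu_ls}+o(1),\qquad \inf_{t\ge s\tau}\frac{R_\theta(t)}N\ge s^\gamma-o(1). \tag{S2}
$$

For $\gamma=0$, position $\mu_l>0$ means $k_l=\lfloor\mu_lN\rfloor$. Put $s=N^{-1}\log_+t$. Splitting the sum at $k=\log_+t$ gives $V(t)=\min(Ns,n)+O(1)$. For fixed $\xi>0$, the factor $e^{-2t\lambda_{k_l}}$ tends uniformly to $1$ on $s\le\mu_l-\xi$, and to $0$ on $s\ge\mu_l+\xi$. Since $N=o(n)$, for fixed $S$ and uniformly in $t$,

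$$
\frac{R_\theta(t)}N\ge\min(s,S)+\sum_{\mu_l>s+\xi}\nu_l-o(1),\qquad 
\frac{R^*_\theta}N\le\min_{z\ge0}\Big\{z+\sum_{\mu_l>z}\nu_l\Big\}+o(1). \tag{S3}
$$

In both cases, $R_\theta^*\asymp N$ if some $\nu_l$ is bounded away from zero.

*Proof of Theorem 1.* We verify (H1) and (H2) for large $n$, with constants depending only on $(\gamma,\rho)$. The vectors are $g_i=\sqrt N\,v_{k_i}$, at positions $\mu_i$, with $\mu_0=1$.

*Power law.* Fix $\rho'\in(\rho,\beta_\gamma)$, and let $x_*$ attain the maximum in (1). Choose $q>1$ such that $[x_*/q,x_*q^2]\subset(0,x_\gamma)$ and $\phi\ge\rho'$ on this interval. Put $s_i=x_\gamma q^{i-1}$ and $t_i=s_i\tau$. For $i\ge1$, put $\mu_i=x_*/s_i<1$.

For $E\ge1$ we have $\min F_E\le1+(\log E)^\gamma$. We can therefore choose $b_0$, and then $M$, such that

$$
\min\{b_0^2e^{-s_1},\,s_{M+1}^\gamma\}>3\min F_{4b_0^2}.
$$

Since $\rho<2$, (S2) gives (H1).

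For (H2), let

$$
G_{i,a}(s)=s^\gamma+a^2e^{-\mu_is}=\mu_i^{-\gamma}F_{a^2\mu_i^\gamma}(\mu_is).
$$

Put $a_0^2=s_0^\gamma/4$. Choose $A>a_0$ such that $A^2e^{-x_*q^2}>3\min G_{i,A}$ for $1\le i\le M$. Each of the following quantities exceeds $\rho\min G_{i,a}$ by at least a fixed $\zeta>0$:

- $G_{i,a}(s)$, for any $a$ and $s\in[s_{i-1},s_{i+2}]$. By Lemma S1(i), the margin is at least $(1-\rho/\rho')s_0^\gamma$.
- $s_0^\gamma$, for $|a|\le a_0$, since $\min G_{i,a}\le a^2$.
- $G_{i,a}(s)$, for $|a|=A$ and $s\le s_{i+2}$, by the choice of $A$.

For $0<b\le3\eta$, the signal $\theta=ag_i+bg_0$ has $R_\theta^*/N\le\min G_{i,a}+9\eta^2+o(1)$. Taking $18\eta^2<\zeta$, we obtain (H2) from (S2).

*Geometric decay.* Choose an irrational $\xi>0$ with $\rho<2-10\xi$. Put $s_i=\frac12+(i-1)\xi$ and $t_i=e^{Ns_i}$. For $i\ge1$, put $\mu_i=s_{i+4}\ne1$. Take $b_0=2$, and take $M$ with $s_{M+1}\ge3$.

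By (S3), the signals in (H1) have $R_\theta^*/N\le1+o(1)$. They also have $R_\theta(t)/N\ge3-o(1)$ for $s\notin[\frac12,3]$. This proves (H1).

For the signals in (H2), (S3) gives

$$
R_\theta^*/N\le\min(a^2,\mu_i)+9\eta^2+o(1),\qquad R_\theta(t)/N\ge s+a^2-o(1)\quad(s\le s_{i+2}).
$$

If $s\ge s_{i-1}$, then $s\ge(1-10\xi)\mu_i$, so $s+a^2\ge(2-10\xi)\min(a^2,\mu_i)$. Since also $s\ge s_0$, the sum $s+a^2$ exceeds $\rho\min(a^2,\mu_i)$ by a fixed margin.

Take $a_0^2=s_0/4$ and $A^2=3\mu_M$. For $|a|\le a_0$, the variance alone excludes all $t\ge t_0$ with a fixed margin. For $|a|=A$, the bias alone excludes all $t\le t_{i+2}$ with a fixed margin. Thus (H2) holds for small $\eta$.

*Conclusion.* Lemma S2 gives a fixed list of at most $M|\mathcal G|$ signals, and for every realization of $\varepsilon$ the criterion fails at one of them. Some signal on the list therefore has failure probability at least $p=1/(M|\mathcal G|)$. Every listed signal has $b\ge\min(\eta,b_0)$, so $R_\theta^*\asymp\|\theta\|^2\asymp N$. ∎

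## S3 Proofs of Theorem 2 and Corollary 1

Since the bias decreases and the variance increases, the checkpoints of Section 3.3 satisfy

$$
R_\theta(t')\le(1+\delta)R_\theta(t)\qquad\text{for }t_j\le t\le t'\le t_{j+1}. \tag{S4}
$$

We control the noise on geometric blocks, each with a small correction. The same device appears in blockwise Stein estimation (Cavalier and Tsybakov, 2001).

**Lemma S3.** Let $V_0\ge1$ and $d_j=V_j^{-1/6}$. For $j<J$, let $w_{jk}\ge0$ satisfy $\sum_kw_{jk}^2\le L/V_j$. Put

$$
x_j=\sum_kw_{jk}\theta_k^2,\qquad X_j=\sum_kw_{jk}(c_k^2-1)+d_j .
$$

With probability at least $1-K(L,\delta,\kappa)V_0^{-1/6}$, for all $j<J$,

$$
(1-d_j)x_j+d_j/2\le X_j\le(1+d_j)x_j+2d_j . \tag{S5}
$$

*Proof.* With $W=\sum_kw_{jk}v_kv_k^\top$,

$$
X_j-x_j-d_j=2\theta^\top W\varepsilon+(\varepsilon^\top W\varepsilon-\operatorname{Tr}W).
$$

We have $\|W\theta\|^2\le\|W\|_Fx_j$ and $\operatorname{var}(\varepsilon^\top W\varepsilon)\le(\kappa+2)\|W\|_F^2$. The second moment of the displayed quantity is therefore at most $K'V_j^{-1/2}(1+x_j)^2$, where $K'=K'(L,\kappa)$. By Chebyshev's inequality, its absolute value exceeds $d_j(1+x_j)/2$ with probability at most $4K'V_j^{-1/6}$. Summing this geometric series proves the lemma. ∎

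**Lemma S4.** Let $V_0\ge1$ and $S_j=\sum_ku_{jk}\theta_k^2$.

(i) If $S_j\le1$, then $R_\theta(t_j)\le\bar\beta R_\theta(t_l)$ for all $l\ge j$.

(ii) If $S_j\ge1$, then $R_\theta(t_j)\le\bar\beta R_\theta(t_h)$ for all $h\le j$.

(iii) $u_{jk}\le K_\delta/\max(k,V_j)$, and hence $\sum_ku_{jk}^2\le3K_\delta^2/V_j$.

*Proof.* (i) For $l>j$, the definition of $u_{jk}$ gives

$$
\sum_k(\pi_{jk}-\bar\beta\pi_{lk})\theta_k^2\le(\bar\beta V_l-V_j)S_j\le\bar\beta V_l-V_j .
$$

(ii) We first show that

$$
u_{jk}(V_j-\bar\beta V_h)\le\bar\beta\pi_{hk}-\pi_{jk}. \tag{S6}
$$

This is clear if $u_{jk}=0$. Otherwise put $E=1/u_{jk}$. By definition, $R_{k,E}(t_i)=\bar\beta R_{k,E}(t_l)$ for some $j\le i<l$. If (S6) failed, we would also have $R_{k,E}(t_j)>\bar\beta R_{k,E}(t_h)$, and so

$$
\max\{R_{k,E}(t_j),R_{k,E}(t_i)\}\ge\bar\beta\max\{R_{k,E}(t_h),R_{k,E}(t_l)\}.
$$

Both $t_j$ and $t_i$ lie in $[t_h,t_l]$, so this contradicts $\bar\beta>\beta(H,I)$.

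If $V_j\le\bar\beta V_h$, claim (ii) follows from the monotonicity of the bias. Otherwise multiply (S6) by $\theta_k^2$, sum over $k$, and use $S_j\ge1$.

(iii) In the definition of $u_{jk}$, each numerator is at most one. Each denominator is at least $\delta V_l\ge\delta V_j$. A positive numerator forces $\pi_{lk}<(1+\delta)^{-1}$. Since the eigenvalues are ordered, this gives $V_l\ge k\{1-(1+\delta)^{-1/2}\}^2$. ∎

*Proof of Theorem 2.* Let $\delta<1/4$. The weights $w_{jk}=u_{jk}-u_{j+1,k}$ lie in $[0,u_{jk}]$, so Lemma S3 applies by Lemma S4(iii). For these weights, $X_j=\hat S_j-\hat S_{j+1}$. Take $V_0$ so large that $\sum_jd_j\le\delta$.

On the event (S5), every $X_j$ is positive. The slopes in (3) therefore increase, and $C_\delta$ is convex. Summing (S5) gives

$$
(1-\delta)S_j\le\hat S_j\le(1+\delta)S_j+2\delta .
$$

The stopping time is $t_j$, where $j$ is the first index with $\hat S_j\le1$. Then $(1-\delta)S_j\le1$. Lemma S4(i), applied to the signal $\sqrt{1-\delta}\,\theta$, gives

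$$
R_\theta(t_j)\le\bar\beta R_\theta(t_l)/(1-\delta)\qquad(l\ge j).
$$

If $j\ge1$, then $\hat S_{j-1}>1$, so $S_{j-1}\ge1-3\delta$. Lemma S4(ii), applied to $\theta/\sqrt{1-3\delta}$, together with (S4) gives

$$
R_\theta(t_j)\le(1+\delta)R_\theta(t_{j-1})\le(1+\delta)\bar\beta R_\theta(t_h)/(1-3\delta)\qquad(h<j).
$$

Using (S4) once more,

$$
R_\theta(\hat t)\le\frac{(1+\delta)^3}{1-3\delta}\,\beta(H,I)\min_IR_\theta .
$$

Choose $\delta$ so that the fraction is at most $1+\epsilon/2$. ∎

*Proof of Corollary 1.* For $\theta\in\Theta_n$ we have $R_\theta^*\le V(t_n^+)$, so the oracle time is at most $t_n^+$. Hence, uniformly over $\Theta_n$,

$$
\min_{I_n}R_\theta\le R_\theta^*+V(t_n^-)=\{1+o(1)\}R_\theta^* .
$$

Theorem 2 and Proposition 1 settle the case $\rho>\beta_\gamma$. For $\rho<\beta_\gamma$, apply Theorem 1 with $N=(D_n^-D_n^+)^{1/2}$. ∎

*Proof of Remark 3.* By homogeneity we may keep the true variance equal to one. For large $n$, the oracle time $t$ has $V(t)\le n/8$. Thus $e^{-t\lambda_k}\ge1/2$ for $k>n/2$, and $\sum_{k>n/2}\theta_k^2\le4R_\theta^*$. By Chebyshev's inequality, with probability tending to one,

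$$
0\le1-\tilde\sigma^2\le2(\log n)^{-2}.
$$

The modification adds $(1-\tilde\sigma^2)(\sum_kw_{jk}-d_j)$ to $X_j$, which remains positive by (S5). It changes each slope by $O(1/\log n)$, because $\sum_ku_{0k}=O(\log n)$ by Lemma S4(iii). The proof of Theorem 2 therefore goes through with an extra factor $1+o(1)$. ∎

## S4 Proof of Theorem 3

### The lower bound

Let $M=144m$. For $1\le j\le M$, put

$$
U_j=\{x\in[0,1]^M:\ x_j\le1/24,\ \ x_i\ge1/12\text{ for all }i\ne j\}.
$$

**Lemma S5.** Let $W_1,\dots,W_M$ be compact time intervals with disjoint interiors. Let $C(t;x)$ be continuous in $t$ and affine in $x\in[0,1]^M$. Call $x$ *bad* if $C(\cdot\,;x)$ is not $m$-modal, or if for some $j$ we have $x\in U_j$ and $C(\cdot\,;x)$ is monotone on $W_j$. The bad set has volume at least $2^{-M}/72$.

*Proof.* Suppose not, and fix $j$. The slab $\{x_j\le1/24\}$ has volume $1/24$. Let $D$ be the part of the slab on which $C(\cdot\,;x)$ is nonincreasing on $W_j$. This set is closed and convex.

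Suppose that $D$ has volume at least $1/72$. Under the uniform law on $D$, each $x_i$ with $i\ne j$ has density at most $3$. The centroid $\bar x$ of $D$ therefore has $\bar x_i\ge1/6$. It follows that $(D+\bar x)/2\subset D\cap U_j$. This is a bad set of volume at least $2^{-M}/72$, a contradiction.

So $D$ has volume less than $1/72$. The same holds with "nondecreasing" in place of "nonincreasing". For uniform $x$, the function is thus non-monotone on $W_j$ with probability greater than $1/72$. The expected number of such intervals exceeds $M/72=2m$.

An $m$-modal function is non-monotone on at most $2m-1$ of the intervals. The expectation is therefore at most $2m-1+M2^{-M}/72<2m$, a contradiction. ∎

**Lemma S6.** Assume Condition 1 and (2). There are positions $\mu_1,\dots,\mu_L$, an affine map $\nu:[0,1]^M\to[0,\infty)^L$ and a number $\zeta>0$, all depending only on $(m,\gamma)$, with the following property. For large $n$ there are intervals $W_j$ as in Lemma S5 such that the signal with $\theta_{k_l}^2=N\nu_l(x)$ satisfies

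$$
R_\theta(t)\ge R_\theta^*+\zeta N\qquad\text{whenever }x\in U_j\text{ and }t\notin\operatorname{int}W_j .
$$

For $\gamma=0$, one may take $\zeta=1/48$ and $\sum_l\nu_l=M+1$.

*Proof. Geometric decay.* Put $x_0=x_{M+1}=1$. For $1\le l\le M+1$, let $\mu_l=l$ and $\nu_l=1+x_{l-1}-x_l$. Then

$$
i+\sum_{l>i}\nu_l=M+x_i\qquad(0\le i\le M+1).
$$

Let $W_j=\{t:|s-j|\le1/2\}$, and take $x\in U_j$. By (S3), $R_\theta^*/N\le M+1/24+o(1)$.

For $s\ge M+1$, the variance alone gives $R_\theta(t)/N\ge M+1-o(1)$. Otherwise take $\xi=1/100$ and $i=\lfloor s+\xi\rfloor$. Then (S3) gives $R_\theta(t)/N\ge M+x_i+(s-i)-o(1)$. If $i\ne j$, then $x_i+s-i\ge1/12-\xi$. If $i=j$ and $t\notin\operatorname{int}W_j$, then $s-i\ge1/2$. In every case the gap exceeds $1/48$ for large $n$.

*Power law.* We perturb a signal whose risk curve is nearly flat. Write $\mathcal L\psi(s)=\int_0^\infty(1-e^{-\mu s})\psi(\mu)\,d\mu$. Then $s^\gamma=\mathcal L\psi_0(s)$, where $\psi_0(\mu)=\gamma\mu^{-1-\gamma}/\Gamma(1-\gamma)$.

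Let $T_j$ be the tent function of height one on $[j,j+1]$. By Weierstrass' theorem in the variable $e^{-s}$, it is a uniform limit of linear combinations of the functions $1-e^{-ls}$, $l\ge1$. Smoothing the point masses at the integers $l$ gives continuous functions $\psi_j$, compactly supported in $(0,\infty)$, such that

$$
\|\mathcal L\psi_j-T_j\|_\infty\le1/(200M).
$$

Choose $\alpha>0$ so small that $\psi_x=\psi_0+\alpha\sum_j(1-x_j)\psi_j$ lies between $0$ and $2\psi_0$ for all $x$. For $0<\mu_1<\dots<\mu_L<\mu_{L+1}=\infty$, put $\nu_l(x)=\int_{\mu_l}^{\mu_{l+1}}\psi_x$. The limiting risk $G_x$ in (S2) satisfies

$$
G_x(s)-G_x(0)=-\alpha\sum_j(1-x_j)\mathcal L\psi_j(s)+\Delta_x(s),
$$

where

$$
\Delta_x(s)=\mathcal L\psi_x(s)-\sum_l\nu_l(x)(1-e^{-\mu_ls})\ge0 .
$$

By dominated convergence, a sufficiently wide and fine grid gives $\Delta_x(s)\le\alpha/200$ for all $x$ and all $s\le M+1$.

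Let $x\in U_j$. At $s=j+\frac12$, the difference $G_x(s)-G_x(0)$ is at most $-\alpha(\frac{23}{24}-\frac2{200})$. Outside $(j,j+1)$ it is at least $-\alpha(\frac{11}{12}+\frac1{200})$. The gap exceeds $\alpha/48$. Take $W_j=[j\tau,(j+1)\tau]$ and $\zeta=\alpha/48$, and apply (S2), using its second part for large times. ∎

*Proof of Theorem 3(a).* Put $\eta=\zeta/(4L)$. Draw $x$ uniformly from $[0,1]^M$ and $\omega$ uniformly from $[\eta,2\eta]^L$, with $x,\omega,\varepsilon$ independent. Set

$$
\theta_{k_l}=\{N(\nu_l(x)+\omega_l)\}^{1/2},
$$

and set the other coefficients to zero. Then $R_\theta^*\asymp\|\theta\|^2\asymp N$. Adding $\omega$ raises the risk by at most $\zeta N/2$, so Lemma S6 remains valid with $\zeta/2$ in place of $\zeta$. Define

$$
\epsilon_m=\frac{\zeta}{2\{\max_x\sum_l\nu_l(x)+\zeta\}} .
$$

Since $R^*_\theta\le\|\theta\|^2$, no time outside $\operatorname{int}W_j$ is $(1+\epsilon_m)$-optimal when $x\in U_j$. For $\gamma=0$ we have $\epsilon_m\ge c/m$.

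Define $\tilde\omega$ by $c_{k_l}^2=N\{\nu_l(x)+\tilde\omega_l\}$. Given $(x,\varepsilon)$, the vector $(\theta_{k_l}/\sqrt N)_l$ has a density that depends only on $x$. The vector $(c_{k_l}/\sqrt N)_l$ is its translate by $(v_{k_l}^\top\varepsilon/\sqrt N)_l=o_p(1)$. Translation is continuous in $L^1$. By dominated convergence, the laws of $(x,\tilde\omega,\varepsilon)$ and $(x,\omega,\varepsilon)$ differ by $o(1)$ in total variation. This bound does not involve the criterion.

Viewed as a function of $(x,\tilde\omega,\varepsilon)$, a spectral criterion is affine in $x$. By Lemma S5, $x$ is bad with probability at least $2^{-M}/72-o(1)$.

A function that is monotone on $W_j$ and attains its minimum has a minimizer outside $\operatorname{int}W_j$. The criterion is therefore not $(m,1+\epsilon_m)$-successful when $x$ is bad. Averaging over $(x,\omega)$ yields a fixed signal with failure probability at least $p_m=2^{-M}/144$. ∎

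### The upper bound

*Proof of Theorem 3(b).* Use the checkpoints of Section 3.3, with $\delta<1/4$, and the weights $w_{jk}=(\pi_{jk}-\pi_{j+1,k})/V_j$. Since $1-e^{-2z}\le2(1-e^{-z})$,

$$
\sum_kw_{jk}^2\le4V_{j+1}/V_j^2\le8/V_j .
$$

Lemma S3 applies, and we work on the event (S5). Define the criterion at the checkpoints by

$$
C_j=V_j+\sum_{i=j}^{J-1}V_iX_i\big\{1-\delta(V_j/V_i)^{7/8}\big\}.
$$

Interpolate linearly, with slope $-1$ before $t_0$ and slope $1$ after $t_J$. This criterion is spectral and attains its minimum.

*Number of modes.* Put $Y_j=V_j^{-1/8}\sum_{i\ge j}V_i^{1/8}X_i$. Since all $X_i$ are positive, $Y_{j+1}\le(1+\delta)^{-1/8}Y_j$ for $j\le J-2$. For the same $j$,

$$
\frac{C_{j+1}-C_j}{V_j}=\delta-(1-\delta)X_j-\delta\{(1+\delta)^{7/8}-1\}(Y_j-X_j).
$$

The right side lies in $[\delta-Y_j,\ \delta-\delta^2Y_j/2]$. So the criterion decreases while $Y_j>2/\delta$, and increases once $Y_j<\delta$. At most $1+8\log(2/\delta^2)/\log(1+\delta)$ indices lie between these two regimes. Allowing for the last step, the criterion is $m$-modal with $m=O\{\delta^{-1}\log(1/\delta)\}$.

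*Risk.* With $B=\sum_k\pi_{Jk}\theta_k^2$, we have $R_\theta(t_j)=V_j+\sum_{i\ge j}V_ix_i+B$. By (S5), we can write $X_i=x_i'+e_i$ with $|x_i'-x_i|\le d_ix_i$ and $0\le e_i\le2d_i$. The $e_i$ contribute to $C_j$ the constant $\sum_{i<J}V_ie_i$, minus the nonnegative quantity

$$
\sum_{i<j}V_ie_i+\delta V_j^{7/8}\sum_{i\ge j}V_i^{1/8}e_i\le K_\delta'V_j^{5/6}.
$$

For large $V_0$, this bound is at most $\delta V_j$, and every $d_i$ is at most $\delta$. Therefore

$$
(1-2\delta)R_\theta(t_j)\le C_j+B-\sum_{i<J}V_ie_i\le(1+\delta)R_\theta(t_j).
$$

Every minimizer of the criterion is a minimizing checkpoint, or lies between two consecutive checkpoints that both minimize it. By (S4), its risk is at most

$$
\frac{(1+\delta)^3}{1-2\delta}\min_IR_\theta .
$$

Taking $\delta=\epsilon/10$ completes the proof. ∎
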